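\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A sharp computational threshold for adversarial robustness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How far apart must two classes be before a robust classifier can be learned efficiently? Bubeck, Price and Razenshteyn asked this for data in the Euclidean ball of radius $\sqrt d$, and we answer their question. Suppose that some classifier withstands all perturbations of size $\Psi$, and that we want to learn one that withstands size $r<\Psi$, where $r\le0.99\sqrt d$. Assuming one-way functions, this is always possible in polynomial time if and only if
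\[
r^2\le 2\Psi^2-d+O(\sqrt d).
\]
Thus no robustness can be guaranteed at $\Psi=\sqrt{d/2}-\omega(1)$, while at $\Psi=\sqrt{d/2}-O(1)$ the attainable radius is already $d^{1/4}$.

Beyond the polynomial range, we show that the running time of robust learning equals, up to a factor $\poly(d)$, the size of the largest spherical code with an explicit angle depending on $\Psi$ and $r$. The optimal learner is a convex relaxation of a consistency test, and it can be superpolynomially faster than nearest neighbor. A variant tolerates overlapping classes. We also locate the threshold for data in $[0,1]^d$ under $\ell_p$ perturbations.
\end{abstract}

\section{Introduction}
A classifier is $r$-robust at a labeled point if it returns the right label on the whole ball of radius $r$ around that point. Two classes admit a classifier that is $\Psi$-robust everywhere essentially when they are at distance $2\Psi$ from each other. We study what this fact alone is worth to an efficient learner. The learner receives samples from two such classes in the ball of radius $\sqrt d$ in $\R^d$. It must produce a classifier that is $r$-robust on most of each class, for a given $r<\Psi$.

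Bubeck, Price and Razenshteyn \cite{BPR} proposed that adversarial examples arise because such problems are computationally hard. They built a task with $\Psi$ almost $\sqrt{\log d}$ that can be learned robustly from few samples, but on which efficient statistical query (SQ) algorithms achieve essentially no robustness. They ended by asking how large $\Psi$ has to be to guarantee a polynomial-time learner for $r=1$. Cryptographic constructions later extended the hardness to $\Psi=c\sqrt d$ for a constant $c>0$ \cite{BLPR,DNV}. These are lower bounds only. They do not say where hardness ends, or how much robustness an efficient learner can retain afterwards.

We settle both points by giving an algorithm and a matching lower bound for each pair $(\Psi,r)$. For polynomial-time learners there are three regimes.
\begin{enumerate}
\item If $\Psi=\sqrt{d/2}-\omega(1)$, no positive radius can be guaranteed.
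\item If $\Psi=\sqrt{d/2}\pm O(1)$, every radius $O(d^{1/4})$ can be guaranteed, and no larger one.
\item If $\Psi=c\sqrt d$ with $1/\sqrt2<c<1$, the best radius is $\sqrt{2\Psi^2-d}+O(1)$.
\end{enumerate}

Section \ref{sec:related} reviews earlier work, Section \ref{sec:results} states the results, and Section \ref{sec:overview} explains the main ideas. The algorithm is analyzed in Section \ref{sec:upper} and the lower bounds are proved in Section \ref{sec:lower}. Section \ref{sec:other} treats other domains and norms.

\subsection{Related work on separated classes}\label{sec:related}
On the side of hardness, Bubeck, Lee, Price and Razenshteyn \cite{BLPR} reached $\Psi=\Theta(\sqrt d)$ with pseudorandom generators. Degwekar, Nakkiran and Vaikuntanathan \cite{DNV} combined a pseudorandom function with an error-correcting code, which also makes the robust classifier efficient. Bruna, Regev, Song and Tang \cite{BRST} based a variant of the original task on lattice problems. Our hard tasks follow the design of \cite{DNV}, with the extra coordinate of \cite{BPR}. What we add on this side is the choice of code and of scaling that meets the algorithm. Our main contribution is the algorithm, which shows that this design gives the hardest tasks there are.

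On the side of algorithms, separation is a standard assumption in the study of nonparametric methods \cite{WJC,KH,YRWC,BC}, and it has been measured in image datasets \cite{YRZSC}. Comparing a learner at one radius with a benchmark at a larger radius is known as learning with tolerance \cite{APU}. The basic guarantee comes from the triangle inequality: nearest neighbor is $r$-robust once the sample covers the data at scale $2(\Psi-r)$. Together with classical bounds on codes, this already gives the positive half of our threshold for $r=O(1)$. For large $r$ it is far from optimal, and we show that the right scale is $2\sqrt{\Psi^2-r^2}$.

The loss is a feature of nearest neighbor itself. Let the classes be uniform on the spheres of radius $\sqrt d$ in two orthogonal subspaces of dimension $d/2$, so that $\Psi=\sqrt{d/2}$. A typical test point has inner product $O(\sqrt{d\log n})$ with all $n$ samples of its class. A step of length $O(\sqrt{\log n})$ in the direction of a sample of the other class therefore changes the prediction. Nearest neighbor needs $e^{\Omega(\sqrt d)}$ samples to reach $r=d^{1/4}$, where our learner needs polynomially many.

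Linear classifiers do not reach the threshold either. In the same example, every halfspace errs on at least half of one class. They do explain the leading term in the third regime. There, inner products across the classes are at most $d-2\Psi^2<0$, so the two convex hulls are $2\sqrt{2\Psi^2-d}$ apart. Our lower bound says that no efficient learner can guarantee much more than this linear margin.

\subsection{Robustness and spherical codes}\label{sec:results}
Our first statement describes the polynomial range.

\begin{theorem}[informal]\label{thm:threshold}
Let $0<r<\Psi\le\sqrt d$ with $r\le0.99\sqrt d$, and assume that one-way functions exist. All tasks in the ball of radius $\sqrt d$ that admit a $\Psi$-robust classifier can be learned $r$-robustly in polynomial time if and only if $r^2\le2\Psi^2-d+O(\sqrt d)$.
\end{theorem}

The positive half needs no assumption, and the negative half is unconditional for SQ algorithms.

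Theorem \ref{thm:threshold} comes from an equivalence with a packing problem. Write $A(n,\kappa)$ for the largest number of unit vectors in $\R^n$ whose pairwise inner products are at most $\kappa$. Such a set is called a spherical code. For data in a ball of radius $R$, put
\begin{equation}\label{eq:kappa}
\kappa=\frac{R^2+r^2-2\Psi^2}{R^2-r^2}=1-2\,\frac{\Psi^2-r^2}{R^2-r^2}.
\end{equation}

\begin{theorem}[informal]\label{thm:equiv}
Suppose $\kappa\le0.99$, and let $A=A(d,\kappa)$.
\begin{itemize}
\item Every task that admits a $\Psi$-robust classifier can be learned $r$-robustly from $O(A)$ samples in time $A\cdot\poly(d)$.
\item Assuming subexponentially secure one-way functions, some such task requires time $\Omega(A)$, although it can be learned robustly from $\poly(d)$ samples and non-robustly by a linear classifier.
\end{itemize}
\end{theorem}

For example, at $\Psi=\sqrt{d/2}-s$ and $r=1$, with $1\le s\le\sqrt d/20$, the running time lies between $e^{\Omega(s^2)}$ and $d^{O(s^2)}$. For data in $[0,1]^d$ and $\ell_p$ perturbations, the condition of Theorem \ref{thm:threshold} becomes
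\[
(2r)^p\le2(2\Psi)^p-d+O(\sqrt d).
\]

\subsection{Overview of proofs}\label{sec:overview}
Given a sample $S$ from class $0$ and a query $z$, ask whether $z$ could be a perturbed point of class $1$. That is, is there a point of the domain within $r$ of $z$ and at least $2\Psi$ away from all of $S$? Answering $1$ exactly in this case never makes a mistake on class $1$. The test is not convex. It becomes convex if we allow the point to be random and impose the constraints on mean squared distances.

The relaxation turns out to cost nothing in the worst case. Take $n+1$ points of class $0$ and leave out each in turn. Every point $a_i$ on which the rule fails has a ``twin'' that is close to $a_i$ and far from all the other $a_j$. This gives two distance constraints for each pair $i,j$. When we add them, the terms linear in the perturbations cancel. It follows that the midpoints between the points and their twins are $2\sqrt{\Psi^2-r^2}$ apart, and after rescaling they form a spherical code with parameter $\kappa$. So the number of failures is at most the size of such a code.

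The lower bound reverses these steps. We split each word of a spherical code into two twins at distance $2r$, and let a pseudorandom bit decide which twin belongs to the data. A robust classifier reveals this bit at the midpoint.

\section{Definitions}
Perturbations are measured in a norm $\|\cdot\|$ on $\R^d$. Unless we say otherwise, it is the Euclidean norm $|\cdot|$. We use the notion of learning from \cite{BPR}.

\begin{definition}
For a classifier $f:\R^d\to\{0,1\}$, a pair of distributions $(D_0,D_1)$ and a radius $r$, let
\[
L_y(f)=\Pr_{X\sim D_y}\big[f(z)\ne y\text{ for some $z$ with }\|z-X\|\le r\big].
\]
We call $f$ \emph{$(r,\delta)$-robust} if $L_0(f),L_1(f)\le\delta$. A \emph{task} is a family of pairs. An algorithm \emph{learns it $(r,\delta)$-robustly with $n$ samples} if, for each pair in the family, given $n$ independent samples of each class, it outputs an $(r,\delta)$-robust classifier with probability at least $2/3$.
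\end{definition}

\begin{definition}
A pair is \emph{$(\Psi,\eta)$-separated in} $\cX\subset\R^d$ if there are sets $E_0,E_1\subset\cX$ at distance at least $2\Psi$ with $D_0(E_0^c)+D_1(E_1^c)\le\eta$. A task is separated if all its pairs are.
\end{definition}

A pair supported in $\cX$ that has a $(\Psi,\delta)$-robust classifier is $(\Psi,2\delta)$-separated. Conversely, a $(\Psi,0)$-separated pair has a $(\Psi',0)$-robust classifier for every $\Psi'<\Psi$. The parameter $\eta$ also accounts for mass outside $\cX$.

\begin{remark}
Running time includes the time to evaluate the output classifier at one point. In upper bounds, the inputs and parameters are rational, and we suppress a polynomial dependence on their bit length. In lower bounds, an algorithm may read as many bits of each coordinate as its running time allows. Cryptographic assumptions are against non-uniform adversaries.
\end{remark}

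We need some classical estimates on codes. Sharper forms of the upper bound are known \cite{KL}. Short proofs of the following versions are in Appendix \ref{app:codes}.

\begin{lemma}\label{lem:codes}
Let $n\ge2$.
\begin{itemize}
\item[(a)] If $0\le\kappa\le1/5$ and $k=\max(1,\lceil24\kappa^2n\rceil)$, then $e^{\kappa^2n/2}\le A(n,\kappa)\le3(6n/k)^{k+1/2}$.
\item[(b)] If $q\le\sqrt n$ is prime and $0\le\ell<q$ is an integer, then $A(n,\ell/q)\ge q^{\ell+1}$.
\item[(c)] If $1\le k<\sqrt n/9$ is an integer, there are at least $n^{k/2}$ vectors in $\{\pm1\}^n$ with pairwise inner products at most $9k\sqrt n$.
\item[(d)] For $-1\le\kappa<1$, one has $A(n,\kappa)\le\frac{C}{1-\kappa}A(n-1,\kappa)$, where $C$ is an absolute constant.
\end{itemize}
\end{lemma}

By (a) and (b), $A(d,\kappa)$ is polynomially bounded exactly when $\kappa\le O(1/\sqrt d)$. By (d), the numbers $A(d-1,\kappa)$ and $A(d+1,\kappa)$ agree up to a constant factor when $\kappa\le0.99$.

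\section{Robust learning from separation alone}\label{sec:upper}

\begin{theorem}\label{thm:upper}
Let $\cX$ be the ball of radius $R$ centered at the origin, let $0\le r<\Psi\le R$, and let $A=A(d+1,\kappa)$ with $\kappa$ as in \eqref{eq:kappa}. Let $\delta\in(0,1)$.
\begin{itemize}
\item[(i)] One algorithm learns all $(\Psi,0)$-separated pairs in $\cX$ $(r,\delta)$-robustly, with $n=\lceil3A/\delta\rceil$ samples and in time $n\cdot\poly(d)$.
\item[(ii)] One algorithm, running in time $\poly(A,d,1/\delta)$, outputs for every $(\Psi,\eta)$-separated pair in $\cX$ a classifier with $L_0+L_1\le\eta+\delta$, with probability at least $2/3$.
\end{itemize}
\end{theorem}

Any upper bound on $A$ may be used in its place. If $R=\sqrt d$, $r\le0.99\sqrt d$ and $r^2\le2\Psi^2-d+t\sqrt d$ for a constant $t\ge1$, then $\kappa\le51t/\sqrt d$ and $A\le d^{O(t^2)}$. This gives the positive halves of Theorems \ref{thm:threshold} and \ref{thm:equiv}.

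\subsection{The witness rule}
This subsection applies to any norm and any domain $\cX$. Fix an exponent $p\ge1$ and a family of \emph{admissible} random vectors that contains every constant in $\cX$. By default, a random vector is admissible if it takes values in $\cX$.

\begin{definition}
Let $S\subset\cX$ be finite. A \emph{witness} for $z\in\R^d$ against $S$ is an admissible $W$ with
\[
\E\|W-z\|^p\le r^p\qquad\text{and}\qquad\E\|W-a\|^p\ge(2\Psi)^p\quad\text{for all }a\in S.
\]
Set $f_S(z)=1$ if a witness exists, and $f_S(z)=0$ otherwise.
\end{definition}

\begin{definition}
A \emph{twin system} is a list of pairs $(a_i,W_i)$, with $a_i\in\cX$ and $W_i$ admissible, such that
\[
\E\|W_i-a_i\|^p\le(2r)^p\quad\text{for all }i,\qquad\E\|W_i-a_j\|^p\ge(2\Psi)^p\quad\text{for all }i\ne j.
\]
It is \emph{deterministic} if each $W_i$ is a constant in $\cX$. Let $N$ be the largest size of a twin system.
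\end{definition}

Deterministic twin systems are a metric form of the co-matchings used in graph algorithms \cite{FPST}. The next proof uses the leave-one-out method \cite{HLW}.

\begin{lemma}\label{lem:loo}
Let $S$ consist of $n$ independent samples from any distribution $D_0$ on $\cX$. Then $\E L_0(f_S)\le N/(n+1)$. Moreover, if $b\in\cX$ is at distance at least $2\Psi$ from $S$, then $f_S=1$ on the ball of radius $r$ around $b$.
\end{lemma}
\begin{proof}
For the second claim, use the constant witness $W=b$.

For the first, draw $a_1,\dots,a_{n+1}$ independently from $D_0$. Call $i$ bad if some $z$ with $\|z-a_i\|\le r$ has a witness $W_i$ against $\{a_j:j\ne i\}$. By Minkowski's inequality, $\E\|W_i-a_i\|^p\le(2r)^p$. So the pairs $(a_i,W_i)$ with $i$ bad form a twin system, and at most $N$ indices are bad. Each index is bad with probability $\E L_0(f_S)$.
\end{proof}

\subsection{From twin systems to spherical codes}
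We now take the Euclidean norm and $p=2$.

\begin{lemma}\label{lem:mid}
In the ball of radius $R$, one has $N\le A(d+1,\kappa)$.
\end{lemma}
\begin{proof}
Given a twin system, put
\[
m_i=\E W_i,\qquad \sigma_i^2=\E|W_i-m_i|^2,\qquad c_i=\frac{a_i+m_i}2,\qquad v_i=\frac{a_i-m_i}2.
\]
Define $r_i\in[0,r]$ by $4r_i^2=\E|W_i-a_i|^2=4|v_i|^2+\sigma_i^2$. For $i\ne j$ we have
\[
a_i-m_j=(c_i-c_j)+(v_i+v_j),\qquad m_i-a_j=(c_i-c_j)-(v_i+v_j).
\]
Add the two constraints involving $i$ and $j$, and apply the parallelogram law:
\begin{align*}
8\Psi^2&\le|a_i-m_j|^2+|m_i-a_j|^2+\sigma_i^2+\sigma_j^2\\
&=2|c_i-c_j|^2+2|v_i+v_j|^2+\sigma_i^2+\sigma_j^2\\
&\le2|c_i-c_j|^2+4r_i^2+4r_j^2.
\end{align*}
With $\rho=(r_i^2+r_j^2)/2\le r^2$, this reads
\begin{equation}\label{eq:mid}
|c_i-c_j|^2\ge4(\Psi^2-\rho).
\end{equation}

Next, let $s_i=\sqrt{R^2-r_i^2}>0$. By Jensen's inequality and the parallelogram law,
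\[
|c_i|^2\le\E\Big|\frac{a_i+W_i}2\Big|^2=\frac{|a_i|^2+\E|W_i|^2}2-r_i^2\le s_i^2.
\]
So $u_i=s_i^{-1}\big(c_i,\sqrt{s_i^2-|c_i|^2}\big)$ is a unit vector in $\R^{d+1}$. Since $|s_iu_i-s_ju_j|\ge|c_i-c_j|$ and $s_i^2+s_j^2=2(R^2-\rho)$, inequality \eqref{eq:mid} gives
\[
s_is_j\ip{u_i}{u_j}\le R^2-2\Psi^2+\rho.
\]
Note that $R^2-r^2\le s_is_j\le R^2-\rho$. If $R^2-2\Psi^2+\rho\ge0$, the lower bound on $s_is_j$ gives $\ip{u_i}{u_j}\le\kappa$. Otherwise the upper bound gives
\[
\ip{u_i}{u_j}\le\frac{2(R^2-\Psi^2)}{R^2-\rho}-1\le\frac{2(R^2-\Psi^2)}{R^2-r^2}-1=\kappa.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}(i)]
Output $f_S$, where $S$ is the sample from class $0$. By Lemmas \ref{lem:loo} and \ref{lem:mid}, $L_1(f_S)=0$ almost surely and $\E L_0(f_S)\le\delta/3$. Markov's inequality gives the claimed robustness.

It remains to evaluate $f_S(z)$. The constraints on a witness involve only $m=\E W$ and $w=\E|W|^2$. A pair $(m,w)$ comes from a random vector in the ball exactly when $|m|^2\le w\le R^2$; two antipodal points of norm $\sqrt w$ suffice to realize it. Hence $f_S(z)=1$ if and only if the program
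\begin{align*}
\text{minimize}\quad&|m|^2-w\\
\text{subject to}\quad&w\le R^2,\qquad w-2\ip mz+|z|^2\le r^2,\\
&w-2\ip ma+|a|^2\ge4\Psi^2\quad\text{for all }a\in S
\end{align*}
has value at most $0$. This is a convex quadratic program in $d+1$ variables, and the ellipsoid method solves it exactly \cite{KTK}. The number of iterations is polynomial in $d$ and in the bit length of a single constraint. Each iteration scans the $n+2$ constraints once.
\end{proof}

\subsection{Overlapping classes}
When $\eta>0$ we first prune the sample with a minimum vertex cover, as is done for nearest neighbor in \cite{GKK,YRWC}. The next lemma holds for any norm and domain. Together with the previous subsection, it proves Theorem \ref{thm:upper}(ii) after rescaling $\delta$.

\begin{lemma}\label{lem:noise}
From $\poly(N,1/\delta)$ samples of a $(\Psi,\eta)$-separated pair, one can select a set $S$ by one minimum cut computation so that $L_0(f_S)+L_1(f_S)\le\eta+4\delta$ with probability at least $2/3$.
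\end{lemma}
\begin{proof}
Let $k=\lceil N/\delta\rceil$ and let $C$ be a large constant. Draw $n_0=\lceil Ck\delta^{-2}\log(2k/\delta)\rceil$ samples from $D_0$ and $n_1=\lceil Cn_0/\delta^2\rceil$ from $D_1$. Hats denote empirical quantities. Below, $S$ and $T$ range over sub-multisets of the class $0$ samples that lie in $\cX$.

Let $B(S)$ be the set of points that are outside $\cX$ or at distance less than $2\Psi$ from $S$. Choose $S$ to minimize
\[
\mathrm{cost}(S)=1-|S|/n_0+\widehat D_1(B(S)).
\]
To do so, discard the samples outside $\cX$, and join samples of opposite classes at distance less than $2\Psi$. Give each sample of class $y$ weight $1/n_y$. Then find a minimum weight vertex cover of this bipartite graph, and let $S$ be the class $0$ vertices outside it.

By Hoeffding's inequality, each of the following events has probability at least $0.9$.
\begin{enumerate}
\item The set of class $0$ samples lying in $E_0$ has cost at most $\eta+\delta$.
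\item Every $T$ satisfies $D_1(B(T))\le\widehat D_1(B(T))+\delta$. Here we take a union bound over at most $2^{n_0}$ sets.
\item Every $T$ with $|T|\le k$ satisfies $L_0(f_T)\le\widehat L_0(f_T)+\delta$. Here we take a union bound over at most $(n_0+1)^k$ sets of indices, using for each the samples outside it.
\end{enumerate}
Assume all three. The second event and Lemma \ref{lem:loo} give $L_1(f_S)\le\widehat D_1(B(S))+\delta$.

If $S$ is nonempty, apply Lemma \ref{lem:loo} to the uniform distribution on $S$. It gives $T\subset S$ with $|T|\le k$ such that $f_T$ fails to be robust on at most a $\delta$ fraction of $S$. Since $f_S\le f_T$ pointwise,
\[
L_0(f_S)\le L_0(f_T)\le\widehat L_0(f_T)+\delta\le1-|S|/n_0+2\delta.
\]
The resulting bound is trivial if $S$ is empty. Hence $L_0(f_S)+L_1(f_S)\le\mathrm{cost}(S)+3\delta\le\eta+4\delta$.
\end{proof}

\section{Matching lower bounds}\label{sec:lower}
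An SQ algorithm \cite{Kearns} sees no samples. It submits functions $h:\R^d\to[0,1]$ and receives $\E_{D_0}h$ and $\E_{D_1}h$, each with an adversarial error of at most $\tau$.

We also use pseudorandom functions. If one-way functions exist, there are efficiently computable Boolean functions $F_s$, with keys $s\in\{0,1\}^\lambda$ and any prescribed input length up to $\lambda$, that no polynomial-size oracle circuit distinguishes from a random function with non-negligible advantage \cite{GGM,HILL}. With subexponentially secure one-way functions, the same holds for circuits of size $2^{\lambda^c}$, for some $c>0$.

\begin{theorem}\label{thm:lower}
Let $0<r<\Psi\le R$, and suppose that $M=A(d-1,\kappa)\ge10^7$. There are two $(\Psi,0)$-separated tasks in the ball of radius $R$ such that:
\begin{itemize}
\item in both, the sign of the first coordinate determines the label;
\item both are $(\Psi',0.01)$-robustly learnable with $\poly(d,\log M)$ samples, for every $\Psi'<\Psi$;
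\item learning the first $(r,1/3)$-robustly takes at least $\tau^2M/4$ statistical queries of precision $\tau$;
\item assuming subexponentially secure one-way functions, learning the second $(r,1/3)$-robustly takes time $\Omega(M)$.
\end{itemize}
\end{theorem}

Optimal codes are not explicit. For the polynomial threshold we can use explicit ones, and a weaker assumption.

\begin{theorem}\label{thm:explicit}
Assume that one-way functions exist. Let $0<r<\Psi\le\sqrt d$ be efficiently computable from $d$, and suppose that $(r^2+d-2\Psi^2)/\sqrt d\to\infty$ along a sequence of dimensions. In these dimensions there is a task in the ball of radius $\sqrt d$ such that:
\begin{itemize}
\item its pairs are indexed by $d$-bit keys, and the sign of the first coordinate determines the label;
\item given the key, one can sample the pair and evaluate a $(\Psi,0)$-robust classifier in polynomial time;
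\item no polynomial-time algorithm learns it $(r,1/3)$-robustly.
\end{itemize}
\end{theorem}

\subsection{Hard family of distributions}\label{sec:family}
Let $u_1,\dots,u_M\in\R^{d-1}$ be unit vectors with pairwise inner products at most $\kappa$. For $y\in\{0,1\}$ put
\begin{equation}\label{eq:twins}
x_i^y=\big((-1)^yr,\ \sqrt{R^2-r^2}\,u_i\big).
\end{equation}
These points have norm $R$, and $|x_i^0-x_i^1|=2r$. For $i\ne j$,
\[
|x_i^0-x_j^1|^2\ge4r^2+2(R^2-r^2)(1-\kappa)=4\Psi^2.
\]
So the pairs $(x_i^0,x_i^1)$ form a deterministic twin system. The construction below and Lemmas \ref{lem:sq} and \ref{lem:prf} apply to any such system of size $M\ge10^7$, in any norm.

Choose $K=2^k$ with $M/4<K\le M/2$. Keep $2K$ of the pairs and index them by $(j,b)\in\{0,1\}^k\times\{0,1\}$. For $F:\{0,1\}^k\to\{0,1\}$, let $D^F_y$ be the law of $x^y_{j,F(j)\oplus y}$ for uniform $j$. The two classes use disjoint sets of indices, so $D^F=(D_0^F,D_1^F)$ is $(\Psi,0)$-separated.

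Let $z_{j,b}$ be the midpoint of $x^0_{j,b}$ and $x^1_{j,b}$. It is within $r$ of both. Therefore every $(r,1/3)$-robust classifier $f$ for $D^F$ satisfies
\begin{equation}\label{eq:predict}
\Pr_{j,b}\big[f(z_{j,b})\oplus b=F(j)\big]\ge2/3.
\end{equation}

\subsection{Hardness of learning a robust classifier}
The first lemma is the usual Fourier argument for parities \cite{Blum}.

\begin{lemma}\label{lem:sq}
Let $F$ range over the parities $F_s(j)=\ip sj\bmod2$. Learning this task $(r,1/3)$-robustly takes at least $\tau^2M/4$ queries of precision $\tau$.
\end{lemma}
\begin{proof}
For a query $h$ we can write
\[
\E_{D_y^{F_s}}h=\alpha_y+\E_j\big[\beta_y(j)(-1)^{\ip sj}\big],
\]
where $\alpha_y$ and $\beta_y$ do not depend on $s$, and $|\beta_y|\le1/2$. By Parseval's identity, $(\alpha_0,\alpha_1)$ is a legal answer for all but $1/(2\tau^2)$ values of $s$. Let the oracle give this answer whenever it is legal.

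Fix the coins of an algorithm that makes $Q$ queries. It outputs the same $f$ for all but $Q/(2\tau^2)$ values of $s$. Condition \eqref{eq:predict} says that the function $j\mapsto\E_b(-1)^{f(z_{j,b})\oplus b}$ has Fourier coefficient at least $1/3$ at $s$. This holds for at most $9$ values of $s$. Averaging over $s$ and the coins gives $Q/(2\tau^2)+9\ge2K/3$, and so $Q\ge\tau^2K\ge\tau^2M/4$.
\end{proof}

\begin{lemma}\label{lem:prf}
Let $F$ range over a keyed family $(F_s)$. Suppose an algorithm learns this task $(r,1/3)$-robustly in time $T$ with $n\le M/800$ samples. Then an oracle circuit of size $\poly(T,d,k)$ distinguishes $F_s$ from a random function with advantage at least $1/2$.
\end{lemma}
\begin{proof}
Given an oracle $F$, generate $n$ samples of each class of $D^F$ and run the learner. Test the event in \eqref{eq:predict} on $1000$ independent pairs $(j,b)$, and accept if it holds at least $600$ times. Any computation that exceeds time $T$ is cut off and given the answer $0$.

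If $F=F_s$, then \eqref{eq:predict} and Hoeffding's inequality show that we accept with probability at least $0.66$. Suppose $F$ is random. Given the past, a test at an index $j$ that has not been queried succeeds with probability $1/2$. So each test succeeds with conditional probability at most $\frac12+\frac{2n+1000}{2K}\le0.51$. By the Azuma--Hoeffding inequality, we accept with probability at most $0.01$.

The indices $j$ are drawn independently of $F$. By averaging, we may fix them and all other coins without reducing the advantage. The circuit then needs only $O(n+1)$ of the points $x^y_{j,b}$ and $z_{j,b}$, each to $T$ bits of precision, and we hardwire these.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Use \eqref{eq:twins} with an optimal code. The first task is that of Lemma \ref{lem:sq}. For the second, take a pseudorandom family with key length $\lambda=\poly(d,\log M)$, long enough to be secure against circuits of size $\poly(M,d)$. Lemma \ref{lem:prf} then rules out time $M/800$.

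The tasks contain $K$ and $2^\lambda$ pairs respectively. By \cite[Theorem 3.1]{BPR}, a family of $m$ pairs, each with a $(\Psi',0)$-robust classifier, is $(\Psi',0.01)$-robustly learnable with $O(\log m)$ samples.
\end{proof}

\subsection{Making the robust classifier efficient}
\begin{proof}[Proof of Theorem \ref{thm:explicit}]
Here $R=\sqrt d$, and $\kappa\sqrt d\to\infty$ along the sequence. Choose a prime $q$ between $\sqrt{d-1}/2$ and $\sqrt{d-1}$, and let $\ell=\lfloor\min(\kappa/2,10^{-4})\,q\rfloor$, so that $\ell\to\infty$.

Use the code of Lemma \ref{lem:codes}(b). Its words are the normalized indicator vectors of the graphs of the polynomials of degree at most $\ell$ over $\F_q$. It has $M=q^{\ell+1}=d^{\omega(1)}$ words, and $\log_2M\le d$. Its inner products are strictly less than $\kappa$, so the classes are more than $2\Psi$ apart. Label it with a pseudorandom family with $d$-bit keys. Sampling is efficient given the key, and hardness follows from Lemma \ref{lem:prf}.

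We now describe the classifier. Write the query as $z=(z_0,\sqrt{R^2-r^2}\,\zeta)$. Mark the points of $\F_q^2$ at which $\zeta$ is at least $1/(4\sqrt q)$. Given $m$ marked points, the algorithm of Guruswami and Sudan \cite{GS} lists in polynomial time all polynomials of degree at most $\ell$ that pass through more than $\sqrt{\ell m}$ of them. Using the key, check whether one of these gives a point of the support within distance $\Psi$ of $z$. If so, output the label of that point. Otherwise, output the label indicated by the sign of $z_0$.

Suppose $z$ is within $\Psi$ of a support point $x$ with codeword $u$. No support point of the other class is within $\Psi$ of $z$. So the output is right if $z_0$ has the same strict sign as the first coordinate of $x$. If it does not, these two coordinates differ by at least $r$, and
\[
|\zeta-u|^2\le\frac{\Psi^2-r^2}{R^2-r^2}=\frac{1-\kappa}2\le\frac12.
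\]
Each unmarked point on the graph of $u$ contributes at least $9/(16q)$ to $|\zeta-u|^2$. Hence at least $q/9$ points of the graph are marked. In total, $m\le16q|\zeta|^2\le47q$ points are marked. Since $q/9>\sqrt{47\ell q}$, the word $u$ is on the list, and the output is again right.
\end{proof}

\section{Other domains and norms}\label{sec:other}
For images, the natural domain is the cube. The same rule finds the threshold there, using a four-point inequality in place of the parallelogram law. The proof is in Appendix \ref{app:cube}.

\begin{theorem}\label{thm:cube}
Fix an integer $p\ge1$. Consider $\cX=[0,1]^d$ with the $\ell_p$ norm, and let $0\le r<\Psi\le d^{1/p}/2$ with $(2r)^p\le0.98d$. Put
\[
\beta=d+(2r)^p-2(2\Psi)^p.
\]
If $\beta\le O(\sqrt d)$, then for every $(\Psi,\eta)$-separated pair one can learn a classifier with $L_0+L_1\le\eta+\delta$ in time $\poly(d,1/\delta)$. If $\beta/\sqrt d$ is unbounded above and one-way functions exist, then some $(\Psi,0)$-separated task with $2^d$ pairs cannot be learned $(r,1/3)$-robustly in polynomial time.
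\end{theorem}

For Euclidean perturbations, the scale $\sqrt{\Psi^2-r^2}$ governs every symmetric convex domain. Let $P(\cX,s)$ be the largest number of points of $\cX$ at pairwise distance at least $s$.

\begin{theorem}\label{thm:convex}
Let $\cX$ be compact and convex, let $p=2$, and put $s=2\sqrt{\Psi^2-r^2}$. Call a square-integrable $W$ admissible if $\E W\in\cX$. Then $N\le P(\cX,s)$. If also $\cX=-\cX$ and $R=\max_{x\in\cX}|x|\ge2r$, there is a deterministic twin system of size at least $P(\cX,5s)/(1+R/s)$.
\end{theorem}
\begin{proof}
The proof of \eqref{eq:mid} did not use the domain, and the midpoints $c_i$ lie in $\cX$ by convexity. This gives the upper bound.

For the lower bound, let $e$ be a unit vector with $Re\in\cX$, and let $\Pi$ be the projection onto $e^\perp$. Take a largest $5s$-separated subset of $\cX$. Cut $\cX$ into at most $1+R/s$ slabs of width $3s$ orthogonal to $e$, and keep the points in the most popular slab. Their projections are $4s$-separated. To each kept point $x$ associate the twins
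\[
\tfrac14\Pi x\pm re=\tfrac14x+\big(\pm r-\tfrac14\ip xe\big)e.
\]
The last coefficient is at most $3R/4$ in absolute value, so both twins lie in $\cX$. Twins of opposite signs that come from different points are at distance at least $\sqrt{s^2+4r^2}=2\Psi$.
\end{proof}

The upper bound feeds into Lemmas \ref{lem:loo} and \ref{lem:noise}, and the lower bound into Lemmas \ref{lem:sq} and \ref{lem:prf}. If $\cX$ is a polytope, the witness rule is again a convex quadratic program.

\section{Conclusion and future directions}
For data in a ball, the cost of turning separation into robustness is the size of a spherical code, and one quadratic program per query attains it. This answers the last of the three questions in \cite{BPR}, for all target radii. We leave the following problems open.
\begin{enumerate}
\item We identify the running time with $A(d,\kappa)$, but we do not determine $A(d,\kappa)$. At $\kappa=t/\sqrt d$, Lemma \ref{lem:codes} places the degree of the polynomial between $\Omega(t)$ and $O(t^2)$. Closing this gap is a problem in coding theory.
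\item Our threshold is a worst-case statement, and the hard tasks are artificial. It shows that an efficient method for smaller margins must use some property of the data other than separation. It does not show that natural data are hard.
\item With constant witnesses, our arguments show that in every norm the largest deterministic twin system determines the sample complexity. For which norms and domains can this be matched in running time?
\end{enumerate}

\appendix
\section{Proofs of the bounds on codes}\label{app:codes}
We prove the four parts of Lemma \ref{lem:codes}.

\paragraph{(a)} The caps $\{x:\ip xu>\kappa\}$ around the words $u$ of a maximal code cover the sphere, and each has measure at most $e^{-\kappa^2n/2}$. This gives the lower bound.

For the upper bound we use the rank argument of Welch \cite{Welch}. Let $U,U'$ be independent uniform words of a code of size $M$, and let $\xi=\ip U{U'}$. The Gram matrix of the $k$th tensor powers of the words has trace $M$. Since $k\le n$, its rank is at most $\binom{n+k-1}k\le(6n/k)^k$. Cauchy--Schwarz applied to its eigenvalues gives
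\[
\E\xi^{2k}\ge\theta^{2k},\qquad\text{where }\theta=\sqrt{k/(6n)}\ge2\kappa.
\]
Also $\E\xi^{2k+1}=|\E U^{\otimes(2k+1)}|^2\ge0$, and $\xi\le\kappa$ unless $U=U'$. Therefore
\[
\theta^{2k+1}\le\E|\xi|^{2k+1}\le2\,\E\max(\xi,0)^{2k+1}\le2\kappa^{2k+1}+\frac2M\le\frac{\theta^{2k+1}}4+\frac2M,
\]
and $M\le3\theta^{-(2k+1)}$.

\paragraph{(b)} This is the Reed--Solomon construction, as in \cite{DeVore}. To each polynomial of degree at most $\ell$ over $\F_q$, associate the indicator vector of its graph in $\F_q^2$, divided by $\sqrt q$. Two distinct graphs share at most $\ell$ points.

\paragraph{(c)} If $g\in\F_{2^m}[x]$ has odd degree $D$, then $|\sum_x(-1)^{\mathrm{Tr}\,g(x)}|\le(D-1)2^{m/2}$ \cite{CU}. So the $2^{mk}$ polynomials $\sum_{i=1}^k\alpha_ix^{2i-1}$ give a list of vectors in $\{\pm1\}^{2^m}$ with pairwise inner products at most $2k\,2^{m/2}$.

Split the $n$ coordinates into blocks whose lengths are distinct powers of $2$. On each block of length at least $\sqrt n$, use the first $\lceil n^{k/2}\rceil$ vectors of this list. Set the remaining coordinates, fewer than $2\sqrt n$ in number, to $1$. The inner products are at most $2k\sqrt n/(1-2^{-1/2})+2\sqrt n\le9k\sqrt n<n$.

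\paragraph{(d)} Put $\kappa_+=\max(\kappa,0)$ and let $e$ be a uniformly random unit vector. Keep the words $u$ with $\sqrt{\kappa_+/n}\le\ip ue\le1/\sqrt n$. The density of $\ip ue$ is $\Omega(\sqrt n)$ on $[0,1/\sqrt n]$, so some $e$ keeps an $\Omega(1-\kappa)$ fraction of the code.

Project the kept words onto $e^\perp$. Their inner products are at most $\kappa-\kappa_+/n$, and their squared norms lie in $[1-1/n,1]$. After normalization the inner products are at most $\kappa$, for either sign of $\kappa$.

\section{The threshold on the cube}\label{app:cube}

\begin{lemma}\label{lem:four}
Fix a real $p\ge1$. For $a,a',b,b'\in[0,1]$, put $c=a+a'-1$, $e=b+b'-1$, and
\[
\omega=\tfrac12\big(|a-a'|^p+|b-b'|^p\big),\qquad
\sigma=1-ce+\omega-|a-b'|^p-|a'-b|^p.
\]
Then $\sigma\ge0$. Moreover, there is a constant $C_p$ such that
\[
\Lambda:=(2a-1)c+(2b-1)e+\omega\ge0.995-C_p\,\sigma.
\]
\end{lemma}
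\begin{proof}
Let $v=a-a'$ and $w=b-b'$, so that $|c|+|v|\le1$ and $|e|+|w|\le1$. Put
\[
x=|c-e|/2,\qquad y=|v+w|/2,\qquad m=|c+e|/2.
\]
Each of $x+y$, $m+y$ and $m+x=\max(|c|,|e|)$ is at most $1$. We also have
\[
|a-b'|^p+|a'-b|^p=(x+y)^p+|x-y|^p\le2\max(x,y),\qquad1-ce=1+x^2-m^2,\qquad\omega\ge y^p.
\]

Suppose $x\ge y$. From $m\le1-x$ we get $1-ce\ge2x$, so $\sigma\ge\omega\ge0$. If $\sigma=0$, then $v=w=0$ and $m+x=1$. In that case $\Lambda=c^2+e^2\ge1$.

Suppose $x<y$. From $m\le1-y$ we get $1-ce\ge x^2+2y-y^2$. For $p<2$ this gives
\[
\sigma\ge x^2+y^p-y^2\ge0.
\]
For $p\ge2$, using $(x+y)^p\le(x+y)^2$, it gives
\[
\sigma\ge2y(1-x-y)+y^p-(y-x)^p\ge0.
\]
In both cases $\sigma=0$ forces $y=1$. Then $|v|=|w|=1$ and $c=e=0$, so $\Lambda=1$.

Thus $\sigma\ge0$ everywhere, and $\sigma$ is bounded away from zero on the compact set $\{\Lambda\le0.995\}$. Since $\Lambda\ge-2$, the second claim follows.
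\end{proof}

\begin{lemma}\label{lem:cubetwins}
Fix $p\ge1$ and $t\ge1$. If $(2r)^p\le0.99d$ and $\beta\le t\sqrt d$, then twin systems in $[0,1]^d$, for the $\ell_p$ norm and exponent $p$, have size at most $d^{O_p(t^2)}$ for large $d$.
\end{lemma}
\begin{proof}
We may take the $W_i$ independent. Let $c_i=a_i+\E W_i-(1,\dots,1)\in[-1,1]^d$. For $i\ne j$, apply Lemma \ref{lem:four} to each coordinate of $(a_i,W_i,a_j,W_j)$, sum over coordinates, and take expectations. Writing $\bar\sigma$ for the expected sum of the values of $\sigma$, we get
\[
0\le\bar\sigma\le\beta-\ip{c_i}{c_j},\qquad\|c_i\|_1+\|c_j\|_1+0.99d\ge0.995d-C_p\,\bar\sigma.
\]
The first inequality gives $\ip{c_i}{c_j}\le t\sqrt d$ and $\bar\sigma\le t\sqrt d+\|c_i\|_1$. The second then gives $\|c_i\|_1+\|c_j\|_1=\Omega_p(d)$.

So all but at most one of the $c_i$ have Euclidean norm $\Omega_p(\sqrt d)$. After normalization, these form a spherical code with inner products at most $O_p(t/\sqrt d)$. Now apply Lemma \ref{lem:codes}(a).
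\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cube}]
Suppose $\beta\le O(\sqrt d)$. Round the samples that lie in the cube to the grid $\{0,1/d,\dots,1\}^d$. This moves each by at most $\varepsilon=d^{1/p-1}$ in $\ell_p$. It is therefore enough to learn the rounded pair with parameters $\Psi-\varepsilon$ and $r+\varepsilon$. This changes $(2r)^p$ and $\beta$ by $O_p(1)$.

Take the grid as the domain. By Lemma \ref{lem:cubetwins}, $N=\poly(d)$. The constraints on a witness are linear in its $d$ coordinate marginals, each of which lives on $d+1$ points. So $f_S(z)$ is computed by a linear program of polynomial size. Lemma \ref{lem:noise} completes the first part.

Now suppose $\beta/\sqrt d\to\infty$ along a sequence of dimensions. Let $h=\lfloor(2r)^p\rfloor$ and $n=d-h\ge0.02d$. By Lemma \ref{lem:codes}(c), there are $d^{\omega(1)}$ words $u_i\in\{0,1\}^n$ at pairwise Hamming distance at least $(n-\beta+1)/2$. Let $x_i^y$ consist of $h$ copies of $y$ followed by $u_i$. Then $\|x_i^0-x_i^1\|_p^p=h\le(2r)^p$, and for $i\ne j$,
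\[
\|x_i^0-x_j^1\|_p^p\ge h+\frac{n-\beta+1}2=\frac{d+h+1-\beta}2\ge(2\Psi)^p.
\]
This is a deterministic twin system of superpolynomial size. Apply Lemma \ref{lem:prf} with a pseudorandom family with $d$-bit keys.
\end{proof}

\end{document}
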